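# Weyl–Minkowski Duality for Integral Monoids with Chvátal Functions of Small Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryan and Trotter showed that a monoid in $\mathbb Z^n$ is finitely generated exactly when it is the integral solution set of finitely many Chvátal restrictions. A quantitative form of this duality is proved here. If the entries of the generators have absolute value at most $\Delta$, then the Chvátal functions can be chosen with rank polynomial in $n$ and $\log\Delta$, however many generators there are. The bound available from earlier work is doubly exponential in $n\log\Delta$. The description obtained also has the least possible number of restrictions, and this number is determined exactly. Rank of order $n\log\Delta$ is shown to be necessary for some monoids, so the polynomial bound is best possible apart from its degree.

## 1. Introduction

By the theorems of Weyl and Minkowski, a convex cone has finitely many generators precisely when it can be described by finitely many linear inequalities. For cones, the description is well understood. Every constraint is linear, and in the full-dimensional case a shortest list has one constraint for each facet.

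We ask how simple and how few the constraints can be for an *integral monoid*, a subset of $\mathbb Z^n$ containing $0$ and closed under addition. Here linear functions give way to *Chvátal functions*, which are built from linear ones by nonnegative combinations and rounding down. An inequality $f(x)\ge0$ with such an $f$ is a *Chvátal restriction*. Blair and Jeroslow [1982] proved that every finitely generated integral monoid is the integral solution set of finitely many Chvátal restrictions. Ryan and Trotter [1991, Theorem 2.9] added the converse. They measure a Chvátal function by its *rank*, the least height of an expression for it. We also use its *depth*, which counts only the levels of rounding. Their theorem bounds neither these quantities nor the number of restrictions.

To our knowledge, the best general bound on depth in the literature comes from cutting planes. Cook, Coullard and Turán [1987] showed that a rational polyhedron in $\mathbb R^m$ without integral points has Chvátal rank at most $m^{O(m)}$. This gives depth $m^{O(m)}$ for a monoid with $m$ generators; see Cook, Gerards, Schrijver and Tardos [1986] and Schrijver [1986, Chapter 23]. Basu, Martin, Ryan and Wang [2017] follow the same route for mixed-integer sets. With entries bounded by $\Delta$, the number of generators can be exponential in $n\log\Delta$, and the bound is then doubly exponential. Even a bound polynomial in the number of variables, such as those of Eisenbrand and Schulz [2003] and Del Pia [2026] for polytopes in the unit cube, would be exponential in $n\log\Delta$.

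Our main result, Theorem 3.5, states that a monoid $S$ generated by vectors in $\{-\Delta,\dots,\Delta\}^n$ is described by Chvátal restrictions of

$$\text{depth } O\big(n^{17}\log^{9}(2n\Delta)\big)\qquad\text{and}\qquad\text{rank } O\big(n^{18}\log^{10}(2n\Delta)\big).$$

No description of $S$, whatever its rank, uses fewer restrictions than this one. In particular, a numerical semigroup is the solution set of a single restriction whose rank is polylogarithmic in the largest generator. The bounds concern the height of the expressions, and we do not claim polynomial length.

Section 2 contains the main work, the separation of one point from a monoid by a function of small depth. Section 3 assembles these functions into a shortest description. In Section 4 we deduce that an infeasible integer program in standard form, with $n$ equations and integral coefficients bounded by $\Delta$, has Chvátal rank polynomial in $n$ and $\log\Delta$. We also show there that depth $\Omega(n\log2\Delta)$ can be necessary. The exact degree of the polynomial remains open.

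## 2. Chvátal functions of small depth

Throughout, $A\in\mathbb Z^{m\times n}$ has rows $a_1,\dots,a_m$, and $S=\{yA:y\in\mathbb Z^m_+\}$. For real $t$ we put $\langle t\rangle=t-\lfloor t\rfloor$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. Inequalities and absolute values of vectors are taken componentwise. Linear functions have rational coefficients, $\log$ is to base 2, and all implied constants are absolute.

**Definition 2.1:** Linear functions on $\mathbb Q^n$ have *depth* 0 and *rank* 0.

i) If $l$ is linear, $\alpha_k\in\mathbb Q_+$, and each $g_k$ has depth at most $d$, then the finite sum $l+\sum_k\alpha_k\lfloor g_k\rfloor$ has depth at most $d+1$.

ii) If $g,h$ have rank at most $d$ and $\alpha,\beta\in\mathbb Q_+$, then $\alpha g+\beta h$ and $\lfloor g\rfloor$ have rank at most $d+1$.

The functions of finite depth, equivalently of finite rank, are the *Chvátal functions*. □

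Depth never exceeds rank. We use the following facts from Ryan and Trotter [1991, Propositions 2.4 and 2.6]. A Chvátal function $f$ is superadditive. It has a linear *carrier* $f'\ge f$, and $f=f'$ on $k\mathbb Z^n$ for some positive integer $k$. Superadditivity gives

$$f(s)+f(-s)=0\quad\Longrightarrow\quad f(v+s)=f(v)+f(s)\ \text{ for all } v. \tag{2.1}$$

On a finite set, a bound on depth yields a bound on rank.

**Proposition 2.2:** Let $f$ have depth at most $d$, and let $X\subset\mathbb Q^n$ have $N\ge1$ points. Then $f$ agrees on $X$ with a function of depth at most $d$ and rank at most $d(1+\lceil\log(N+1)\rceil)$.

**Proof:** We use induction on $d$, the case $d=0$ being clear. Write $f=l+\sum\alpha_k\lfloor g_k\rfloor$ and apply the induction hypothesis to each $g_k$. By Carathéodory's theorem in $\mathbb Q^X$, the $\alpha_k$ can be changed so that at most $N$ are nonzero and the values on $X$ stay the same. Add the resulting terms and $l$ along a balanced binary tree. □

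For the rest of this section we fix a partition $\{1,\dots,m\}=I\cup J$ with $I\neq\emptyset$. Let $L$ be the lattice generated by the $a_j$, $j\in J$. For $y\in\mathbb R^I$ we write $yA=\sum_{i\in I}y_ia_i$. We also fix a point $x\in\mathbb Z^n\setminus(S+L)$ and a positive integer $M$, and assume that

$$P_0=\{y\in\mathbb R^I_+: x-yA\in\operatorname{span}L\}\ \text{ is nonempty, and }\ \sum_i y_i\le M\text{ on }P_0. \tag{2.2}$$

**Definition 2.3:** Let $\mathcal F_d$ be the set of functions of depth at most $d$ that vanish on $L$, and put
$$P_d=\Big\{y\in\mathbb R^I_+:\ \sum_{i\in I}y_if(a_i)\le f(x)\ \text{ for all } f\in\mathcal F_d\Big\}.$$
A *character* is a vector $\theta\in\mathbb Q^n$ with $\theta\cdot v\in\mathbb Z$ for all $v\in L$. A pair $(w,\theta)$ is *admissible* if $\theta$ is a character, $w\in\mathbb Q^I$, and $w_i\equiv\theta\cdot a_i\pmod 1$ for all $i\in I$. □

The two definitions of $P_0$ agree, and $P_0\supseteq P_1\supseteq\cdots$. The admissible pairs form a group under addition. The next lemma is the usual correspondence between rounding and cutting planes, in the form we need.

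**Lemma 2.4:** i) If $P_d=\emptyset$, then some $f\in\mathcal F_d$ is nonnegative on $S$ and has $f(x)<0$.

ii) If $y\in P_{d+1}$ and $(w,\theta)$ is admissible, then some $y'\in P_d$ satisfies
$$w\cdot y'\le w\cdot y-\langle w\cdot y-\theta\cdot x\rangle.$$

**Proof:** i) As $P_0$ is compact, finitely many of the inequalities defining $P_d$ already have no nonnegative solution. Farkas' lemma gives a nonnegative rational combination $f$ of the corresponding functions with $f(a_i)\ge0$ for $i\in I$ and $f(x)<0$. By superadditivity, $f\ge0$ on $S$.

ii) The right-hand side equals $\beta=\theta\cdot x+\lfloor w\cdot y-\theta\cdot x\rfloor$, a rational number. Suppose no $y'$ exists. Compactness and Farkas' lemma give $f\in\mathcal F_d$ and $t\in\mathbb Q_+$ with
$$f(a_i)+tw_i\ge0\quad(i\in I),\qquad f(x)+t\beta<0.$$
Since $y\in P_d$, we have $t\neq0$, and we may take $t=1$. The function $h(v)=\lfloor f(v)+\theta\cdot v\rfloor-\theta\cdot v$ belongs to $\mathcal F_{d+1}$. The numbers $\theta\cdot a_i-w_i$ and $\theta\cdot x-\beta$ are integers, so $h(a_i)\ge-w_i$ and $h(x)\le-\beta-1$. Now $y\in P_{d+1}$ gives $w\cdot y\ge\beta+1$, contrary to the definition of $\beta$. □

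Characters will be supplied by a transference lemma. Fourier proofs of such statements are well known (see Banaszczyk [1993]). The one below uses the classical Fejér–Korovkin kernel.

**Lemma 2.5:** Let $h,h_1,\dots,h_s\in\mathbb Z^n$, where $s\ge0$, and let $R$ be a positive integer. Suppose that $h-\sum c_jh_j\notin L$ for all integers $c_j$ with $|c_j|\le R$. Then some character $\theta$ satisfies
$$\|\theta\cdot h\|\ge\tfrac16\qquad\text{and}\qquad\sum_j\|\theta\cdot h_j\|\le 3s/R.$$

**Proof:** Since $\mathbb Z^n/L$ is a finitely generated abelian group, there is a positive integer $N$ such that none of the finitely many vectors $h-\sum c_jh_j$ lies in $L+N\mathbb Z^n$. We work in the finite group $G=\mathbb Z^n/(L+N\mathbb Z^n)$. Its dual group consists of maps $v\mapsto e^{2\pi i\theta\cdot v}$ with $\theta$ a character in our sense.

Let $\omega=\pi/(R+2)$. Put $\varphi(t)=\sin\omega t$ for $t=1,\dots,R+1$, and $\varphi(t)=0$ for all other integers. Then $\varphi(t+1)+\varphi(t-1)\ge2\varphi(t)\cos\omega$ for every $t$. For $v\in G$ define
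$$\psi(v)=\sum_{c\in\mathbb Z^s:\ \sum c_jh_j=v\text{ in }G}\ \prod_j\varphi(c_j),\qquad \rho(v)=\frac{\sum_{z\in G}\psi(z+v)\psi(z)}{\sum_{z\in G}\psi(z)^2}.$$
The hypothesis gives $\rho(h)=0$. We have $\psi(z+h_j)+\psi(z-h_j)\ge2\psi(z)\cos\omega$, and $\rho$ is even, so $\rho(h_j)\ge\cos\omega$.

Choose $\theta$ at random from the dual group, with probability proportional to $|\hat\psi(\theta)|^2$. Plancherel's identity gives $\rho(v)=\mathbb E\cos(2\pi\theta\cdot v)$. Hence
$$\mathbb E\sin^2(\pi\theta\cdot h)=\tfrac12,\qquad 4\,\mathbb E\|\theta\cdot h_j\|^2\le\mathbb E\sin^2(\pi\theta\cdot h_j)\le\omega^2/4.$$
By the first relation, $\sin^2(\pi\theta\cdot h)\ge\frac14$ with probability at least $\frac13$, and this event is the same as $\|\theta\cdot h\|\ge\frac16$. By the second, $\mathbb E\|\theta\cdot h_j\|\le\omega/4<1/R$. Markov's inequality shows that $\sum_j\|\theta\cdot h_j\|>3s/R$ has probability less than $\frac13$. So some $\theta$ has both properties. □

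We now introduce the parameter that replaces the number of variables. Dissociated sets are a standard tool of additive combinatorics (see Tao and Vu [2006]), and they underlie the integer Carathéodory bound of Eisenbrand and Shmonin [2006].

**Definition 2.6:** A *block* is a vector $k\mathbf 1_i\in\mathbb Z^I$, where $\mathbf 1_i$ is a unit vector and $k\in\{1,\dots,M\}$. A *relation* in a set $D$ of blocks is a combination $z=\sum_{b\in D}c_bb$ with $zA\in L$, where the $c_b\in\{0,\pm1\}$ are not all zero. A set with no relation is *dissociated*. We fix an integer $r\ge1$ such that every dissociated set has at most $r$ blocks.

A *weight* is a vector $u\in\mathbb R^I$ with all $u_i\ge1/M$. A block $b$ is *light* for $u$ if $u\cdot b\le1$. Put
$$\Phi(u)=\max\Big\{\sum_{b\in D}(2-u\cdot b):\ D\text{ a dissociated set of blocks light for }u\Big\}.\qquad\square$$

Clearly $0\le\Phi(u)\le2r$. The next lemma is the central step. Either a small admissible pair detects that $y$ is fractional, or the weight can be raised, at small cost at $y$, so as to lower $\Phi$.

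**Lemma 2.7:** For every weight $u$ and every $y\in\mathbb R^I_+$, at least one of the following holds.

i) There is an admissible pair $(e,\eta)$ with $|e|\le u$ and $\|e\cdot y-\eta\cdot x\|\ge\frac1{15}$.

ii) There is $g\in\mathbb R^I_+$ with $g\cdot y\le45r^3$ and $\Phi(u+g)\le\Phi(u)-1$, such that for every $T>0$ some admissible pair $(e,\eta)$ satisfies $|e-Tg|\le u$.

**Proof:** Assume that i) fails. Put $\gamma=1/15$, $\kappa=\gamma/r$ and $R=45r^2$. Call an index $i\in I$ *light* if $u_i\le1$, and *heavy* otherwise.

*Step 1: the heavy coordinates of $y$ are almost integral.* For heavy $i$, let $z_i\ge0$ be an integer nearest to $y_i$. If $c\in\{0,\pm1\}^I$ is supported on heavy indices, then $(c,0)$ is admissible and $|c|\le u$, so $\|c\cdot y\|<\gamma$. In particular each $|y_i-z_i|<\gamma$. Moreover,
$$\sum_{i\text{ heavy}}|y_i-z_i|<\gamma. \tag{2.3}$$
Otherwise some subsum would lie in $[\gamma,2\gamma)$, and the signs of its differences $y_i-z_i$ would give a vector $c$ with $\|c\cdot y\|\ge\gamma$.

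*Step 2: a space of small dimension.* Let $\{b_1,\dots,b_s\}$ be a maximal dissociated set of light blocks. By maximality, for every light block $b$ the vector $bA$ is congruent modulo $L$ to a $\{0,\pm1\}$-combination of the $b_jA$. Let $\Theta$ be the set of characters with $\sum_j\|\theta\cdot b_jA\|\le\kappa$. Then $\|\theta\cdot bA\|\le\kappa$ for all $\theta\in\Theta$ and all light blocks $b$.

For $\theta\in\Theta$, define $e^\theta\in(-\frac12,\frac12]^I$ by requiring $(e^\theta,\theta)$ to be admissible. We claim that
$$|e^\theta\cdot b|\le\kappa\quad\text{for every light block } b=k\mathbf 1_i. \tag{2.4}$$
This is clear for $k=1$. If it holds for $1$ and $k-1$, then $|ke^\theta_i|\le2\kappa<\frac12$, so $|ke_i^\theta|=\|\theta\cdot ka_i\|\le\kappa$. This proves the claim.

Taking $k=\lfloor1/u_i\rfloor$ gives
$$|e_i^\theta|\le2\kappa u_i\quad\text{for light } i. \tag{2.5}$$
For heavy $i$ we have $|e^\theta_i|\le\frac12<u_i$. Thus $|e^\theta|\le u$, and since i) fails,
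$$\|e^\theta\cdot y-\theta\cdot x\|<\gamma\quad\text{for all }\theta\in\Theta. \tag{2.6}$$

Let $\bar e^\theta$ be $e^\theta$ with its heavy coordinates set to zero, and let $W$ be the real span of $\{\bar e^\theta:\theta\in\Theta\}$. If $v$ is a relation among at most $r+1$ light blocks, then $\bar e^\theta\cdot v$ is an integer. By (2.4) its absolute value is at most $(r+1)\kappa<1$. Therefore
$$g\cdot v=0\quad\text{for all } g\in W\text{ and all relations } v\text{ among at most } r+1\text{ light blocks.} \tag{2.7}$$
For light $i$, either $\mathbf 1_i$ is one of the $b_j$ or it occurs in a relation with them. So each $g\in W$ is determined by the numbers $g\cdot b_j$, and $\dim W\le r$.

*Step 3: construction of $g$.* Put $p=R\sum_jb_j$. We claim that no $y'\in\mathbb R^I_+$ supported on light indices satisfies
$$g\cdot y'=g\cdot(y-p)\quad\text{for all } g\in W.$$
Suppose one does. Passing to a basic solution, we may assume that $y'$ has at most $r$ nonzero coordinates. Complete the integers $z_i$ of Step 1 to a vector $z\in\mathbb Z^I$ by setting $z_i=\lfloor y'_i\rfloor+p_i$ for light $i$. Then $z\ge p$. For $\theta\in\Theta$,
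$$e^\theta\cdot(y-z)=\sum_{i\text{ light}}e_i^\theta\langle y_i'\rangle+\sum_{i\text{ heavy}}e_i^\theta(y_i-z_i).$$
By (2.4) and (2.3), this has absolute value at most $r\kappa+\gamma/2=3\gamma/2$. Together with (2.6) we obtain
$$\|\theta\cdot(x-zA)\|<5\gamma/2=\tfrac16\quad\text{for all }\theta\in\Theta.$$
Since $3s/R\le\kappa$, Lemma 2.5 shows that $x-zA-\sum c_jb_jA\in L$ for some integers $c_j$ with $|c_j|\le R$. But $z+\sum c_jb_j\ge z-p\ge0$, so $x\in S+L$. This contradiction proves the claim.

Farkas' lemma now gives $g\in W$ with $g\ge0$ and $g\cdot(y-p)<0$. Thus $0\le g\cdot y<R\sum_jg\cdot b_j$. Scale $g$ and renumber the blocks so that $g\cdot b_1=\max_jg\cdot b_j=1$. Then $g\cdot y\le Rr=45r^3$.

*Step 4: $\Phi$ decreases.* Let $D$ attain $\Phi(u+g)$. Its blocks are also light for $u$. If $\sum_{b\in D}g\cdot b\ge1$, then $D$ itself shows that $\Phi(u)\ge\Phi(u+g)+1$.

Suppose instead that $\sum_{b\in D}g\cdot b<1$, so that $b_1\notin D$. A relation $v$ in $D\cup\{b_1\}$ would have to involve $b_1$. It would then satisfy $|g\cdot v|\ge1-\sum_{b\in D}g\cdot b>0$, contrary to (2.7). So $D\cup\{b_1\}$ is dissociated, and
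$$\Phi(u)\ge\Phi(u+g)+(2-u\cdot b_1)\ge\Phi(u+g)+1.$$

*Step 5: rounding $Tg$.* Write $Tg=\sum_kt_k\bar e^{\theta_k}$ with at most $r$ characters $\theta_k\in\Theta$, and let $\eta=\sum_k\lfloor t_k\rfloor\theta_k$. For light $i$ put $e_i=\sum_k\lfloor t_k\rfloor e_i^{\theta_k}$. For heavy $i$ let $e_i\in(-\frac12,\frac12]$ be congruent to $\eta\cdot a_i$. The pair $(e,\eta)$ is admissible. For light $i$, (2.5) gives $|e_i-Tg_i|\le2r\kappa u_i\le u_i$. For heavy $i$ we have $g_i=0$ and $|e_i|<u_i$. □

Alternative ii) can be used at most $2r$ times. Each use of i) gains a fixed amount through Lemma 2.4, but perturbs the objective $w$ by $0$ or $\pm e$. We keep the accumulated perturbation small with the hyperbolic cosine potential of Spencer [1977].

**Theorem 2.8:** Let $x\in\mathbb Z^n\setminus(S+L)$ satisfy (2.2), and let $r$ be as in Definition 2.6. Then some Chvátal function $f$ of depth $O(r^8\log2m)$ vanishes on $L$, is nonnegative on $S$, and has $f(x)<0$.

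**Proof:** Put
$$B=100r^4,\qquad\mu=60B,\qquad T=4\mu\lceil\ln2m\rceil,\qquad d_0=120BT+1.$$
By Lemma 2.4 i), it suffices to show that $P_{d_0}=\emptyset$. Suppose not.

For a weight $u$ and $v\in\mathbb R^I$, let
$$Q(v,u)=\mu\ln\sum_{i\in I}2\cosh\frac{v_i}{\mu u_i}.$$
Then $Q(v,u)\ge\max_i|v_i|/u_i$ and $Q(0,u)\le T/4$, and $Q$ is nonincreasing in $u$. If $|e|\le u$, then
$$Q(v+e,u)\le Q(v,u)+1,\qquad \frac{Q(v+e,u)+Q(v-e,u)}2\le Q(v,u)+\frac1{2\mu}. \tag{2.8}$$
The first inequality follows from $\cosh(a+b)\le\exp(|b|)\cosh a$. The second follows from the concavity of $\ln$, the identity $\cosh(a+b)+\cosh(a-b)=2\cosh a\cosh b$, and $\cosh b\le\exp(b^2/2)$.

A *state* consists of a level $d\ge0$, a point $y\in P_d$, a weight $u$, and an admissible pair $(w,\theta)$ with $w\ge0$. Its *value* is
$$\Psi=w\cdot y+4B\,Q(w-Tu,u).$$
Both terms are nonnegative. If $\Psi\le2BT$, then $Q(w-Tu,u)\le T/2$, and therefore
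$$w\ge\tfrac T2u\ge u,\qquad u\cdot y\le\tfrac2T\,w\cdot y\le4B\le T. \tag{2.9}$$

By (2.2) and linear programming duality, there is $\xi\in\mathbb Q^n$ orthogonal to $L$ with $\xi\cdot a_i\ge1$ for $i\in I$ and $\xi\cdot x\le M$. We start at level $d_0$ with any $y\in P_{d_0}$ and
$$u_i=\xi\cdot a_i/M,\qquad w=Tu,\qquad\theta=T\xi/M.$$
Here $w\cdot y=T\xi\cdot x/M\le T$, so $\Psi\le T+BT$.

From a state with $d\ge1$ and $\Psi\le2BT$ we make one of two moves, according to Lemma 2.7.

*Move i).* Let $(e,\eta)$ be as in alternative i), and put $\phi=w\cdot y-\theta\cdot x$ and $\epsilon=e\cdot y-\eta\cdot x$. For $\sigma\in\{-1,0,1\}$ the pair $(w+\sigma e,\theta+\sigma\eta)$ is admissible, and $w+\sigma e\ge0$ by (2.9). Lemma 2.4 ii) gives $y_\sigma\in P_{d-1}$ with
$$(w+\sigma e)\cdot y_\sigma\le(w+\sigma e)\cdot y-\langle\phi+\sigma\epsilon\rangle.$$
Keeping $u$, we obtain three states of level $d-1$. Average their values with coefficients $\frac14,\frac12,\frac14$. The terms $\sigma e\cdot y$ cancel. Since
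$$\langle\phi\rangle+\langle\phi\pm\epsilon\rangle\ge\|\phi\|+\|\phi\pm\epsilon\|\ge\|\epsilon\|\ge\tfrac1{15},$$
the fractional parts average at least $\frac1{30}$. By (2.8), the term $4BQ$ rises on average by at most $B/\mu=\frac1{60}$. Hence one of the three states has value at most $\Psi-\frac1{60}$, and we move to it.

*Move ii).* If alternative i) fails, take $g$ and $(e,\eta)$ from alternative ii). Keep $d$ and $y$, replace $u$ by $u+g$, and replace $(w,\theta)$ by $(w+e,\theta+\eta)$. By (2.9), $w+e\ge w-u\ge0$, and the term $w\cdot y$ rises by at most
$$Tg\cdot y+u\cdot y\le(45r^3+1)T.$$
The vector $w-Tu$ changes by $e-Tg$. By (2.8) and monotonicity in $u$, the term $4BQ$ rises by at most $4B\le T$. So $\Psi$ rises by at most $47r^3T$, while $\Phi(u)$ falls by at least 1.

Since $0\le\Phi\le2r$, move ii) occurs at most $2r$ times. After any sequence of moves, $t$ of them of type i), we therefore have
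$$\Psi\le T+BT+94r^4T-\frac t{60}\le2BT-\frac t{60}.$$
In particular the condition $\Psi\le2BT$ persists, and the process continues until it reaches level 0. At that point $t=d_0$ and $\Psi<0$, which is impossible. □

## 3. Chvátal restrictions and the faces of a monoid

Let $\delta\ge1$ be an integer bounding the absolute values of all subdeterminants of $A$. Write $\mathcal K(S)$ and $\mathcal M(S)$ for the rational cone and the $\mathbb Z$-module generated by $S$, and $\dim S$ for the dimension of its span. A *face* means a nonempty face of $\mathcal K(S)$, possibly the whole cone.

For a face $F$, put $S_F=S-(S\cap F)$. If $s\in S$ lies in the relative interior of $F$, then
$$x\in S_F\iff x+ts\in S\ \text{ for all large integers } t. \tag{3.1}$$
The implication from right to left is clear. For the converse, let $v\in S\cap F$. Then $ts-v\in\mathcal K(S)$ for large $t$, so $k(ts-v)\in S$ for some $k\ge1$. Hence $kts-v=k(ts-v)+(k-1)v\in S$, which gives (3.1).

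Thus $S_F=S$ for the smallest face, where we may take $s=0$, and $S_F=\mathcal M(S)$ for the largest.

**Definition 3.1:** For a proper face $F$, let
$$H_F=\{x\in\mathbb Z^n\setminus S_F:\ x\in S_G\text{ for every face } G\supsetneq F\}.$$
Call $F$ *essential* if $H_F\ne\emptyset$. Let $\nu(S)$ be the number of essential faces if $\mathcal M(S)=\mathbb Z^n$, and that number plus $n-\dim S+1$ otherwise. □

Each $H_F$ lies in $\mathcal M(S)\setminus S$. These sets cover $\mathcal M(S)\setminus S$, since for a given $x$ we can choose a maximal face $F$ with $x\notin S_F$. Sorting the missing points of a monoid by faces in this way is familiar in commutative algebra; see Katthän [2012].

We need the proximity theorem of Cook, Gerards, Schrijver and Tardos [1986], with zero objective. It concerns a system of linear inequalities in $m$ variables whose matrix is integral and has all subdeterminants at most $\delta$ in absolute value. If the system has an integral solution, then every real solution is within $\ell_\infty$-distance $m\delta$ of an integral one.

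**Lemma 3.2:** Let $F$ be a proper face. Let $J=\{j:a_j\in F\}$, and define $I$ and $L$ as in Section 2, so that $S_F=S+L$. Every $x\in H_F$ satisfies one of the following.

i) Condition (2.2) holds with $M=m^2\delta$, and $x$ is congruent modulo $L$ to a vector with entries at most $m^2\delta^2$ in absolute value.

ii) $F$ is a facet, and $x$ violates the inequality defining this facet.

**Proof:** Suppose first that $P_0=\emptyset$, so that $x\notin\mathcal K(S)+\operatorname{span}F$. Within the span of $S$, this last cone is defined by the inequalities of the facets containing $F$. Hence $x$ violates the inequality of some facet $G\supseteq F$. Then $x\notin S_G$, so $G=F$ and ii) holds.

Otherwise take any point of $P_0$ and extend it to $y\in\mathbb R^m$ with $yA=x$. Suppose $y_i>m\delta$ for some $i\in I$. The vector $s=a_i+\sum_{j\in J}a_j$ lies in the relative interior of a face $G\supsetneq F$. As $x\in S_G$, (3.1) shows that the system
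$$zA=x,\qquad z_k\ge0\quad(k\in I\setminus\{i\})$$
has a solution $z\in\mathbb Z^m$. By proximity it has one within distance $m\delta$ of $y$. That solution has $z_i>0$, so $x\in S+L$, a contradiction.

Thus $y_i\le m\delta$ for all $i\in I$, which gives (2.2). The vector $x-\sum_{j\in J}\lfloor y_j\rfloor a_j$ has entries at most $m^2\delta^2$ in absolute value. □

One restriction is enough to exclude all of $H_F$.

**Proposition 3.3:** For every essential face $F$ there is a Chvátal function $f_F$, of depth $O(n^8\log^9(2m\delta))$ and rank $O(n^8\log^{10}(2m\delta))$, that is nonnegative on $S$ and negative on $H_F$.

**Proof:** We keep the notation of Lemma 3.2 and first bound $r$. Let $\rho\le\min(m,n)$ be the rank of the matrix $A$. For a dissociated set of $s$ blocks $b$, the $2^s$ subset sums of the vectors $bA$ are distinct. Their entries are at most $sm^2\delta^2$ in absolute value, and a suitable set of $\rho$ coordinates determines them. Hence $2^s\le(2sm^2\delta^2+1)^\rho$, and we may take $r=O(n\log(2m\delta))$.

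The points of $H_F$ satisfying Lemma 3.2 i) lie in $q\le(2m^2\delta^2+1)^n$ cosets of $L$. Choose representatives $x_1,\dots,x_q$ among these points. Apply Theorem 2.8 to $x_k$, and then Proposition 2.2 with $X=\{\pm a_1,\dots,\pm a_m,x_k\}$. This gives a function $f_k$ within the stated bounds on depth and rank such that
$$f_k(a_i)\ge0\ \ (i\in I),\qquad f_k(\pm a_j)=0\ \ (j\in J),\qquad f_k(x_k)<0.$$
It is nonnegative on $S$, and by (2.1) it is constant on cosets of $L$.

If $F$ is a facet, let $\lambda\ge0$ be a linear inequality defining it. Otherwise let $\lambda=0$. Choose a rational $\varepsilon>0$ such that $\varepsilon f_k(x_l)<1$ and $\varepsilon\lambda(x_l)<1$ for all $k,l$, and put
$$f_F=\varepsilon\lambda+\sum_{k=1}^q\lfloor\varepsilon f_k\rfloor.$$
This adds at most 1 to the depth and $O(\log(q+2))=O(n\log(2m\delta))$ to the rank.

The function $f_F$ is nonnegative on $S$ and constant on cosets of $L$. At $x_l$ every rounded term is at most 0, and the $l$-th is at most $-1$. So $f_F(x_l)<0$.

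It remains to consider $x\in H_F$ satisfying Lemma 3.2 ii), so that $F$ is a facet and $\lambda(x)<0$. The carrier $f_k'$ is nonnegative on $S$ and at $\pm a_j$ for $j\in J$. On the span of $S$ it is therefore a nonnegative multiple of $\lambda$. Hence $f_k(x)\le f'_k(x)\le0$ for all $k$, and $f_F(x)<0$. □

Conversely, no restriction can serve two essential faces.

**Proposition 3.4:** If $S=\{x\in\mathbb Z^n:f_i(x)\ge0,\ 1\le i\le p\}$ for Chvátal functions $f_i$, then $p\ge\nu(S)$.

**Proof:** Each carrier $f_i'$ is nonnegative on $\mathcal K(S)$, so its zero set in this cone is a face $F_i$. Given a face $F$, choose $s\in S$ in its relative interior. After replacing $s$ by a multiple, we have $f_i(\pm s)=\pm f_i'(s)$ for all $i$. By (2.1), $f_i(x+ts)=f_i(x)+tf_i'(s)$ for integers $t\ge0$. The number $f_i'(s)$ is zero if $F_i\supseteq F$ and positive otherwise. So (3.1) gives
$$S_F=\{x\in\mathbb Z^n: f_i(x)\ge0\text{ for all } i\text{ with } F_i\supseteq F\}. \tag{3.2}$$

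Let $F$ be essential and $x\in H_F$. By (3.2), $f_i(x)<0$ for some $i$ with $F_i\supseteq F$. Applying (3.2) to $F_i$ shows that $x\notin S_{F_i}$, and hence $F_i=F$. So every essential face occurs among the $F_i$.

By (3.2) again, the restrictions with $F_i=\mathcal K(S)$ define $\mathcal M(S)$. If $\mathcal M(S)\ne\mathbb Z^n$, there is at least one of them. Since these functions agree with their carriers on some $k\mathbb Z^n$, the corresponding inequalities $f_i'\ge0$ define the span of $S$. A subspace of codimension $c\ge1$ needs at least $c+1$ linear inequalities. This accounts for the remaining term of $\nu(S)$. □

We can now state the duality in its quantitative form.

**Theorem 3.5:** For an integral monoid $S\subseteq\mathbb Z^n$, finite generation is equivalent to having a finite description by Chvátal restrictions. If $S$ is generated by the rows of $A\in\mathbb Z^{m\times n}$, whose subdeterminants are at most $\delta\ge1$ in absolute value, then
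$$S=\{x\in\mathbb Z^n:f_i(x)\ge0,\ 1\le i\le\nu(S)\},$$
where the $f_i$ are Chvátal functions of depth $O(n^8\log^9(2m\delta))$ and rank $O(n^8\log^{10}(2m\delta))$. No description of $S$ has fewer than $\nu(S)$ Chvátal restrictions.

If the entries of $A$ are at most $\Delta\ge1$ in absolute value, then the $f_i$ can be taken of depth $O(n^{17}\log^9(2n\Delta))$ and rank $O(n^{18}\log^{10}(2n\Delta))$, independently of $m$.

**Proof:** That a finite description implies finite generation is due to Ryan and Trotter [1991, Theorem 2.9]. The lower bound on the number of restrictions is Proposition 3.4.

To construct the description, take $f_F\ge0$ for each essential face $F$. These restrictions hold on $S$ and exclude $\mathcal M(S)\setminus S$. If $\mathcal M(S)=\mathbb Z^n$, nothing more is needed.

Otherwise let $c=n-\dim S$. Choose linear functions $l_1,\dots,l_c$ whose common kernel is the span of $S$, and put $l_0=-\sum_{k=1}^cl_k$. Extend the coordinate functions of a basis of $\mathcal M(S)$ to linear functions $g_t$ on $\mathbb Q^n$, and let $h=\sum_t(\lfloor g_t\rfloor-g_t)\le0$. The $c+1$ restrictions
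$$h+l_k\ge0\qquad(0\le k\le c)$$
hold on $\mathcal M(S)$. Conversely, their sum forces $h=0$, and then every $l_k=0$. So they define $\mathcal M(S)$. Their depth is at most 1 and their rank is $O(\log2n)$.

For the last assertion, delete repeated rows of $A$. Then $m\le(2\Delta+1)^n$ and we may take $\delta\le(n\Delta)^n$, so $\log(2m\delta)=O(n\log(2n\Delta))$. □

Every facet $F$ is essential, because $-s\in H_F$ for $s\in S\setminus F$. Smaller faces may be essential too. For $S=\mathbb Z_+^2\setminus\{(1,0)\}$ the origin is essential, so this monoid needs exactly three restrictions. For a numerical semigroup, that is, a submonoid of $\mathbb Z_+$ with greatest common divisor 1, we have $\nu(S)=1$.

**Corollary 3.6:** A numerical semigroup generated by integers not exceeding $\Delta$ equals $\{x\in\mathbb Z:f(x)\ge0\}$ for a single Chvátal function $f$ of depth $O(\log^92\Delta)$ and rank $O(\log^{10}2\Delta)$. □

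## 4. Cutting planes and a lower bound

The *Chvátal closure* of a polyhedron $P$ is obtained by imposing $c\cdot y\le\lfloor\beta\rfloor$ whenever $c$ is integral and $c\cdot y\le\beta$ holds on $P$. We write $P^{(d)}$ for the $d$-th iterate. For $x\in\mathbb Z^n$, let $P(x)=\{y\in\mathbb R^m_+:yA=x\}$. The following observation is standard (see Schrijver [1986, Chapter 23]).

**Proposition 4.1:** If a function $f$ of depth at most $d$ is nonnegative on $S$ and $f(x)<0$, then $P(x)^{(d)}=\emptyset$.

**Proof:** It suffices to show that $\sum_ig(a_i)y_i\le g(x)$ holds on $P(x)^{(d)}$ for every $g$ of depth at most $d$. For linear $g$ this follows from $yA=x$. If it holds for $g$ on $P(x)^{(d)}$, then so does $\sum_i\lfloor g(a_i)\rfloor y_i\le g(x)$, because $y\ge0$. Hence it holds for $\lfloor g\rfloor$ on $P(x)^{(d+1)}$. Taking nonnegative combinations completes the induction. □

With Theorem 3.5 this gives a bound on Chvátal rank that involves neither the number of variables nor the right-hand side.

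**Corollary 4.2:** Let $A\in\mathbb Z^{m\times n}$ have entries at most $\Delta\ge1$ in absolute value, and let $x\in\mathbb Z^n$. If $P(x)$ contains no integral point, then $P(x)^{(d)}=\emptyset$ for some $d=O(n^{17}\log^9(2n\Delta))$. □

Proposition 4.1 also turns lower bounds on Chvátal rank into lower bounds on depth. The *clause polytope* of a formula in conjunctive normal form consists of the points $z\in[0,1]^N$ at which the literals of each clause sum to at least 1. A negated variable is read as $1-z_i$.

**Theorem 4.3** (Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi [2006]): There are constants $k\ge2$, $c$ and $\varepsilon>0$ with the following property. For all large $N$, there is an unsatisfiable formula with $N$ variables and at most $cN$ clauses, each of at most $k$ literals, whose clause polytope $P$ has $P^{(\lfloor\varepsilon N\rfloor)}\ne\emptyset$. □

We transfer this to monoids by the familiar device of aggregating equations.

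**Theorem 4.4:** For positive integers $n,\Delta$ with $n\log2\Delta$ sufficiently large, there is a monoid generated by vectors in $\{0,\dots,\Delta\}^n$ for which every description by Chvátal restrictions contains a function of depth, and hence rank, $\Omega(n\log2\Delta)$.

**Proof:** Let $C=8k^2$, $t=\max(1,\lfloor\log_C\Delta\rfloor)$ and $N=\lfloor nt/(c+1)\rfloor$, so that $N=\Omega(n\log2\Delta)$. Take the formula of Theorem 4.3, with clause polytope $P$.

Introduce a nonnegative variable $y_\ell$ for each literal $\ell$ and a nonnegative slack $y_K$ for each clause $K$. Impose the equations
$$y_\ell+y_{\neg\ell}=1,\qquad y_K+\sum_{\ell\in K}y_{\neg\ell}=|K|-1.$$
This system has no nonnegative integral solution, and an integral affine map sends $P$ into its nonnegative solution set. Its coefficients are 0 or 1, and its right-hand sides lie in $\{0,\dots,k-1\}$. After adding equations $0=0$, we may divide it into $n$ groups of $t$ equations.

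If $t=1$, leave the system as it is. Otherwise put $H=tk^{t+1}$ and replace each group $v_j(y)=\beta_j$, $0\le j<t$, by the single equation
$$\sum_j(H+k^j)\,v_j(y)=\sum_j(H+k^j)\,\beta_j. \tag{4.1}$$
Its coefficients are at most $2t^2k^{t+1}\le C^t\le\Delta$.

We check that no nonnegative integral solution is created. Let nonnegative integers $v_j$ satisfy (4.1). Put $\sigma=\sum\beta_j<tk$ and $\beta=\sum k^j\beta_j<k^t$, so that the right side of (4.1) is $H\sigma+\beta$. If $\sum v_j>\sigma$, the left side is at least $H(\sigma+1)$, which is too large. If $\sum v_j<\sigma$, it is at most $H(\sigma-1)+\sigma k^{t-1}<H\sigma$, which is too small. Thus $\sum v_j=\sigma$ and $\sum k^jv_j=\beta$. Carrying strictly lowers the digit sum, so the base-$k$ expansion of $\beta$ is the only representation with digit sum $\sigma$. Hence $v_j=\beta_j$ for all $j$.

We have obtained a system $yA=x$ of $n$ equations such that $x$ lies outside the monoid $S$ generated by the rows of $A$. An integral affine map sends $P$ into $P(x)$, and therefore sends $P^{(d)}$ into $P(x)^{(d)}$ for every $d$. So $P(x)^{(\lfloor\varepsilon N\rfloor)}\ne\emptyset$. By Proposition 4.1, every Chvátal restriction that holds on $S$ and excludes $x$ has depth greater than $\lfloor\varepsilon N\rfloor$. □
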